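# Firmly nonexpansive mappings, Thales sets and gently curved planes

Claude

*Autonomous unpublished manuscript*

**Abstract**

The firmly nonexpansive self-mappings of a Hilbert space form a convex set, while those of $\ell_\infty^3$ do not. We determine all real Banach spaces in which this set is convex. Besides the Hilbert spaces, there is an infinite-dimensional family of normed planes. Their unit circles are of class $C^2$ with positive curvature, and the area of the centred osculating ellipse changes at most $4\pi$ times as fast as the area swept out by the radius. These spaces are also exactly the ones in which resolvent averages of $m$-accretive operators are always $m$-accretive. Each of the planes lies within Banach–Mazur distance $(1+\sqrt2)e^{-1/\sqrt2}=1.1903\ldots$ of the Euclidean plane, and exactly one of them, up to isometry, attains this bound. We also show that the $\lambda$-firmly nonexpansive self-mappings form a convex set for some $\lambda\in\,]0,1[$ if and only if the norm is both 2-uniformly convex and 2-uniformly smooth, and for arbitrarily small $\lambda$ if and only if the space is a Hilbert space.

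**2020 Mathematics Subject Classification:** Primary 47H09; Secondary 46B20, 46C15, 47H06, 52A21.

**Keywords:** Accretive operator, Banach–Mazur distance, Birkhoff orthogonality, centro-affine curvature, firmly nonexpansive mapping, normed plane, resolvent average.

## 1 Introduction

In all that follows, $X\neq\{0\}$ is a real Banach space with norm $\|\cdot\|$, dual $X^*$ and pairing $\langle\cdot,\cdot\rangle$. We study the behaviour under convex combinations of the following mappings, which go back to Bruck [9]; see also [3, 14].

**Definition 1.1** *Let $D\subset X$ and $T\colon D\to X$. Then $T$ is* firmly nonexpansive *if*

$$(\forall x\in D)(\forall y\in D)\quad \|Tx-Ty\|\le\|\rho(x-y)+(1-\rho)(Tx-Ty)\| \tag{1}$$

*holds for every $\rho\ge0$. Given $\lambda\in\,]0,1[$, it is* $\lambda$-firmly nonexpansive *if (1) holds for $\rho=\lambda$.*

**Definition 1.2** *An operator $A\colon X\to2^X$ is* $m$-accretive *if $\operatorname{ran}(\operatorname{Id}+A)=X$ and $\|x-y\|\le\|x-y+\rho(u-v)\|$ whenever $u\in Ax$, $v\in Ay$ and $\rho\geq0$.*

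The two notions correspond to each other via $A=T^{-1}-\operatorname{Id}$; see [10, 14].

**Fact 1.3** *A mapping $T\colon X\to X$ is firmly nonexpansive if and only if it is the resolvent $(\operatorname{Id}+A)^{-1}$ of an $m$-accretive operator $A$.*

In Hilbert space, $T$ is firmly nonexpansive exactly when $2T-\operatorname{Id}$ is nonexpansive, so these mappings form a convex set. This observation underlies the resolvent average of monotone operators [5] and the analysis of averaging algorithms [6]. Moreau [18] proved that the proximal mappings form a convex subset.

Bartz, Bauschke, Borwein, Reich and Wang gave a new proof of Moreau's theorem and added a counterexample: in $\ell_\infty^3$, the firmly nonexpansive mappings do not form a convex set [4, Example 6.4 and Remark 6.5]. Work on convex combinations beyond Hilbert space has relied on strongly nonexpansive mappings [10, 19], on modified notions of firmness [8], or on nonpositive curvature [20].

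To our knowledge, it has not been asked *in which Banach spaces the convexity holds*. One might expect only Hilbert spaces, but this is wrong. The five remaining sections contain the following results.

① In Section 2, we attach to each $x\in X$ its *Thales set*. The firmly nonexpansive mappings form a convex set if and only if all Thales sets are convex, and it suffices to test convex combinations of two norm-one projections of rank one (Theorem 2.3).

② Section 3 settles the case of dimension two, with no prior smoothness assumption. Convexity forces the unit circle to have Lipschitz continuous, positive curvature, and it is equivalent to a third-order differential inequality (Theorem 3.4). We call the resulting planes *gently curved*. They include all sufficiently small $C^3$ perturbations of the Euclidean plane.

③ In Section 4, we show that the spaces in question are exactly the Hilbert spaces and the gently curved planes (Theorem 4.2). In dimension at least three, the proof is a reduction to a theorem of James [16]. Moreau's theorem has no planar exceptions: among reflexive, smooth and strictly convex spaces, it holds only in Hilbert spaces (Proposition 4.4).

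④ Section 5 gives the sharp bound $(1+\sqrt2)e^{-1/\sqrt2}$ for the Banach–Mazur distance from a gently curved plane to the Euclidean plane, and it identifies the unique extremal plane (Theorem 5.3).

⑤ Section 6 treats $\lambda$-firmly nonexpansive self-mappings. They form a convex set for some $\lambda\in\,]0,1[$ if and only if the norm is both 2-uniformly convex and 2-uniformly smooth (Theorem 6.2). They do so for arbitrarily small $\lambda$ only in Hilbert spaces (Theorem 6.4).

Planar exceptions to characterizations of inner product spaces are classical. For instance, the radial retraction onto the unit ball is nonexpansive exactly in Hilbert spaces and Radon planes [12]; see [2] for many further results. The family found here is a different one, since Radon planes may be polygonal.

## 2 Thales sets

We denote the directional derivative of the norm by

$$\tau(u,x)=\lim_{t\downarrow0}\frac{\|u+tx\|-\|u\|}{t}=\max\big\{\langle x,j\rangle \mid j\in X^*,\ \|j\|\le1,\ \langle u,j\rangle=\|u\|\big\}. \tag{2}$$

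Note that $\tau(tu,x)=\tau(u,x)$ for $t>0$. An *elementary projection* is a mapping $P=\langle\cdot,j\rangle e$, where $\|e\|=\|j\|=\langle e,j\rangle=1$.

**Definition 2.1 (Thales set)** *For $x\in X$, set*

$$K(x)=\big\{u\in X\mid(\forall\rho\ge0)\ \ \|u\|\le\|u+\rho(x-u)\|\big\}.$$

In Hilbert space, $K(x)$ is the ball with diameter $[0,x]$, which explains the name. In every space,

$$T\text{ is firmly nonexpansive}\iff Tx-Ty\in K(x-y)\ \text{ for all }x,y\in\operatorname{dom}T. \tag{3}$$

Clearly $K(tx)=tK(x)$ for $t>0$. If $x$ lies in a subspace $Y$, then its Thales set in $Y$ is $K(x)\cap Y$. Hence convexity of all Thales sets is inherited by subspaces.

The first description below is the familiar characterization of firm nonexpansiveness by support functionals [9, 14].

**Proposition 2.2** *For every $x\in X$,*

$$K(x)=\big\{u\mid\|u\|\le\tau(u,x)\big\}=\big\{\vartheta Px\mid\vartheta\in[0,1],\ P\text{ an elementary projection}\big\}. \tag{4}$$

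*Proof.* The function $\rho\mapsto\|u+\rho(x-u)\|$ is convex, so $u\in K(x)$ if and only if $\tau(u,x-u)\ge0$. By (2), $\tau(u,x-u)=\tau(u,x)-\|u\|$. This proves the first equality and shows that $[0,1]\,K(x)\subset K(x)$.

If $P$ is an elementary projection, then $\|Px\|=\|P(Px+\rho(x-Px))\|\le\|Px+\rho(x-Px)\|$. Hence $Px\in K(x)$.

Conversely, let $u\in K(x)\smallsetminus\{0\}$ and let $j$ attain the maximum in (2). Then $\langle x,j\rangle\ge\|u\|$. Thus $u=\vartheta Px$ with $P=\langle\cdot,j\rangle u/\|u\|$ and $\vartheta=\|u\|/\langle x,j\rangle\le1$. For $u=0$, take $\vartheta=0$. ■

**Theorem 2.3** *The following are equivalent.*

(i) *Every Thales set in $X$ is convex.*

(ii) *For every $D\subset X$, the firmly nonexpansive mappings $D\to X$ form a convex set.*

(iii) *The firmly nonexpansive mappings $X\to X$ form a convex set.*

(iv) *For some convex set $C\subset X$ with nonempty interior, the firmly nonexpansive mappings $C\to C$ form a convex set.*

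(v) *Every convex combination of two elementary projections is firmly nonexpansive.*

*Proof.* "(i)⇒(ii)": Use (3). "(ii)⇒(iii)⇒(iv)": Clear.

"(iv)⇒(v)": After a translation, $C$ contains the closed ball of radius $\delta>0$ about $0$. Let $\psi$ be the projection of $\mathbb R$ onto $[-\delta,\delta]$. For an elementary projection $P=\langle\cdot,j\rangle e$, define $T_P\colon C\to C$ by $T_Px=\psi(\langle x,j\rangle)e$. Each difference $T_Px-T_Py$ equals $\vartheta P(x-y)$ for some $\vartheta\in[0,1]$, so $T_P$ is firmly nonexpansive by (3) and (4). Moreover, $T_P=P$ on the ball.

Now let $P,Q$ be elementary projections and let $\alpha\in[0,1]$. Applying (3) to $\alpha T_P+(1-\alpha)T_Q$ and the points $x,0$, we obtain $\alpha Px+(1-\alpha)Qx\in K(x)$ for $\|x\|\le\delta$. By homogeneity this holds for all $x$, and (v) follows by linearity.

"(v)⇒(i)": By (4), a convex combination of two points of $K(x)$ can be written as $\vartheta(\alpha P+(1-\alpha)Q)x$ with $\vartheta,\alpha\in[0,1]$. This point belongs to $[0,1]\,K(x)=K(x)$. ■

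## 3 Normed planes

In this section, $X=\mathbb R^2$ with an arbitrary norm. We set $e_\theta=(\cos\theta,\sin\theta)$ and

$$p(\theta)=\|e_\theta\|.$$

The function $p$ is positive, $\pi$-periodic and Lipschitz continuous, and it has one-sided derivatives $p'_\pm$ everywhere. Convexity of the norm means that $p+p''\ge0$ in the sense of distributions.

**Definition 3.1** *The plane $X$ is* gently curved *if $p$ is of class $C^2$, the function $k=p^3(p+p'')$ is positive, and*

$$\big|k(\theta_2)^{-1/2}-k(\theta_1)^{-1/2}\big|\le2\int_{\theta_1}^{\theta_2}\frac{d\theta}{p(\theta)^2}\qquad\text{whenever }\theta_1\le\theta_2. \tag{5}$$

Condition (5) has a geometric meaning. For the Euclidean norm defined by a positive definite matrix $B$, one has $k\equiv\det B$. Hence the ellipse centred at $0$ that has second-order contact with the unit circle at $e_\theta/p(\theta)$ has area $E=\pi k(\theta)^{-1/2}$. The radius sweeps out area at the rate $dS=\frac12p^{-2}d\theta$. Thus (5) reads

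$$|dE|\le4\pi\,dS.$$

In particular, the definition does not depend on the choice of linear coordinates. Up to a constant factor, $dE/dS$ is the classical centro-affine curvature of the unit circle.

The following is the standard convexity criterion for the positively homogeneous function $re_\theta\mapsto r/h(\theta)$.

**Fact 3.2** *Let $U$ be an open interval of length at most $\pi$, and let $h\colon U\to\,]0,+\infty[$. The set $\{re_\theta\mid\theta\in U,\ 0<r\le h(\theta)\}$ is convex if and only if $1/h$ is continuous and $(1/h)''+1/h\ge0$ in the sense of distributions. In this case, $h$ is locally Lipschitz and $h'$ has locally bounded variation.*

By (4), the Thales sets have the polar description

$$K(e_\varphi)=\{0\}\cup\{re_\theta\mid0<r\le h_\varphi(\theta)\}, \tag{6}$$

where

$$h_\varphi(\theta)=\frac{\tau(e_\theta,e_\varphi)}{p(\theta)}=\cos(\varphi-\theta)+\frac{p'_\pm(\theta)}{p(\theta)}\sin(\varphi-\theta), \tag{7}$$

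and the sign $\pm$ is that of $\sin(\varphi-\theta)$.

**Lemma 3.3** *Suppose that on an open interval $U$ the function $p$ is of class $C^1$, that $g=p'/p$ is locally Lipschitz, and that $g'$ has locally bounded variation. Set $w=1+g'+g^2=(p+p'')/p$. Fix $\varphi$ such that $h=h_\varphi$ is positive on $U$, and write $s(\theta)=\sin(\varphi-\theta)$. Then, as measures on $U$,*

$$h^3\Big(\Big(\frac1h\Big)''+\frac1h\Big)=2w^2s^2-(w'+4gw)\,sh+2wh^2. \tag{8}$$

*Proof.* Each product differentiated below has a locally Lipschitz factor, so the product rule applies. The left side of (8) equals $h^2+2(h')^2-hh''$. From $\cos(\varphi-\theta)=h-gs$ and $g'=w-1-g^2$, we obtain

$$h'=sw-gh\quad\text{and}\quad h''=sw'-(2w-1-2g^2)h.$$

Substitution gives (8). ■

**Theorem 3.4** *All Thales sets of a normed plane are convex if and only if the plane is gently curved.*

*Proof.* "⇒": We first establish regularity. Since $p'_\pm/p$ is bounded, there is $\delta\in\,]0,1[$ such that $h_\varphi(\theta)>0$ whenever $|\varphi-\theta|\le3\delta$. Fix $\theta_0$, and set $U=\,]\theta_0-\delta,\theta_0+\delta[$ and $\varphi_\pm=\theta_0\pm2\delta$. The intersection of $K(e_{\varphi_\pm})$ with the open cone over $U$ is convex, so Fact 3.2 applies to $h_{\varphi_\pm}$.

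On $U$ we have $\sin(\varphi_+-\theta)>0$. Solving (7) for $p'_+/p$, we see that this function is locally Lipschitz, with derivative of locally bounded variation. Hence $p$ is of class $C^1$ on $U$, and Lemma 3.3 applies.

The measure (8) is nonnegative for both $\varphi_+$ and $\varphi_-$. The factor $sh$ is positive in the first case and negative in the second, while $w$ is locally bounded. Thus the measure $w'$ is bounded above and below by locally bounded functions. Since $\theta_0$ was arbitrary, $w$ agrees almost everywhere with a Lipschitz function. It follows that $p$ is of class $C^2$ and that $w$ is Lipschitz and nonnegative.

By Fact 3.2, for almost every $\theta$ the right side of (8) is nonnegative for all rational $\varphi$ with $h_\varphi(\theta)>0$. By continuity, the same holds for all real $\varphi$ with $h_\varphi(\theta)>0$. As $\varphi$ varies over these values, $s/h$ takes every real value. Hence the polynomial $\xi\mapsto2w^2\xi^2-(w'+4gw)\xi+2w$ is nonnegative, that is,

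$$|w'+4gw|\le4w^{3/2}\quad\text{almost everywhere.} \tag{9}$$

Since $k=p^4w$ and $k'=p^4(w'+4gw)$, this is the same as

$$|k'|\le4p^{-2}k^{3/2}\quad\text{almost everywhere.} \tag{10}$$

By Gronwall's inequality, $k$ either vanishes identically or is positive everywhere. The former is impossible, because $\int_0^\pi(p+p'')=\int_0^\pi p>0$. Now (10) says that $|(k^{-1/2})'|\le2p^{-2}$, which gives (5).

"⇐": Condition (5) shows that $k$ and $w$ are Lipschitz and that (10), hence (9), holds. Therefore, the right side of (8) is nonnegative almost everywhere.

Since $k>0$, the norm is strictly convex. Consequently, on a line parallel to $e_\varphi$ that misses the origin, the derivative of the norm vanishes at exactly one point. So $h_\varphi$ has exactly one zero modulo $\pi$. As $h_\varphi(\theta+\pi)=-h_\varphi(\theta)$ and $h_\varphi(\varphi)=1$, the set where $h_\varphi>0$ is an open interval of length $\pi$, modulo $2\pi$.

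By (6), Lemma 3.3 and Fact 3.2, the set $K(e_\varphi)\smallsetminus\{0\}$ is convex. Since $K(e_\varphi)$ is star-shaped about $0$, it is convex as well. Homogeneity gives the result for every $K(x)$. ■

**Example 3.5 (perturbations of the Euclidean plane)** For $p\equiv1$, inequality (10) reads $0\le4$. Hence every $\pi$-periodic function $p$ that is sufficiently close to $1$ in the $C^3$ norm defines a gently curved plane. For instance, $p(\theta)=1+\varepsilon\cos4\theta$ does so for small $\varepsilon>0$. This plane is not Euclidean, because $k$ is not constant.

**Example 3.6 ($\ell_q^2$)** If $q\in[1,+\infty]\smallsetminus\{2\}$, then $\ell_q^2$ is not gently curved. Indeed, $p$ is not of class $C^2$ when $q<2$ or $q=+\infty$, and $k(0)=0$ when $2<q<+\infty$.

## 4 The classification

Write $u\perp x$ if $\|u\|\le\|u+tx\|$ for all $t\in\mathbb R$. This is Birkhoff orthogonality. We need the following result of James [16].

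**Fact 4.1 (James)** *Suppose that $\dim X\ge3$, and that $u\perp x$ and $v\perp x$ always imply $u+v\perp x$. Then $X$ is a Hilbert space.*

**Theorem 4.2** *The following are equivalent.*

(i) *The firmly nonexpansive mappings $X\to X$ form a convex set.*

(ii) *For all $m$-accretive operators $A,B$ on $X$ and all $\alpha\in[0,1]$, the resolvent average*

$$\big(\alpha(\operatorname{Id}+A)^{-1}+(1-\alpha)(\operatorname{Id}+B)^{-1}\big)^{-1}-\operatorname{Id}$$

*is $m$-accretive.*

(iii) *$X$ is a Hilbert space or a gently curved plane.*

*Proof.* "(i)⇔(ii)": This is Fact 1.3.

"(iii)⇒(i)": The Thales sets are balls in the first case, and they are convex by Theorem 3.4 in the second. Apply Theorem 2.3.

"(i)⇒(iii)": By Theorem 2.3, all Thales sets are convex. If $\dim X=1$, then $X$ is a Hilbert space. If $\dim X=2$, then Theorem 3.4 applies. Assume that $\dim X\ge3$. Every two-dimensional subspace is gently curved, so $X$ is strictly convex.

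Let $x\ne0$, $u\perp x$, $v\perp x$ and $\varepsilon>0$. By strict convexity, $0$ is the only minimizer of $t\mapsto\|u+tx\|$. Hence $\tau(u+\varepsilon x,x)>0$, and likewise $\tau(v+\varepsilon x,x)>0$. By (4), both $\delta(u+\varepsilon x)$ and $\delta(v+\varepsilon x)$ belong to $K(x)$ for small $\delta>0$. So does their midpoint, and therefore

$$\tau(u+v+2\varepsilon x,x)\ge0.$$

Thus $t\mapsto\|u+v+tx\|$ is nondecreasing on $[0,+\infty[$. Replacing $x$ by $-x$, we conclude that $u+v\perp x$. Fact 4.1 completes the proof. ■

**Corollary 4.3** *Let $X$ be a non-Hilbert space of dimension at least three, or an $L^q$ space of dimension at least two with $q\in[1,+\infty]\smallsetminus\{2\}$. Then some convex combination of two linear norm-one projections of rank one is not firmly nonexpansive.*

*Proof.* Combine Theorems 2.3 and 4.2 with Example 3.6. ■

Outside Hilbert space, proximal mappings need not be firmly nonexpansive, so Moreau's theorem raises a separate question. Its answer is elementary, and the gently curved planes play no role in it.

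**Proposition 4.4** *Let $X$ be reflexive, smooth and strictly convex. For $f$ proper, convex and lower semicontinuous, let $\operatorname{prox}_fx$ be the minimizer of $f+\frac12\|x-\cdot\|^2$. These mappings form a convex set if and only if $X$ is a Hilbert space.*

*Proof.* "⇐": See [18] or [4, Theorem 6.7].

"⇒": Let $J=\nabla\frac12\|\cdot\|^2$, let $\|e\|=1$, and set $H=\ker Je$. For $z\in H$ and $t\in\mathbb R$, the metric projection of $z+te$ onto $H$ is $z$. Averaging this projection with the zero mapping, we find $f$ such that $\operatorname{prox}_f(z+te)=z/2$. The optimality condition, with $z$ replaced by $2z$, gives

$$J(z+te)\in\partial f(z)\quad\text{for all }z\in H\text{ and }t\in\mathbb R.$$

Thus the derivative of $\rho\mapsto\frac12\|\rho z+te\|^2$ is everywhere a subgradient of the finite convex function $\rho\mapsto f(\rho z)$. Integration yields $2f(z)-2f(0)=\|z+te\|^2-t^2$. Comparing with $t=0$, we obtain $\|z+te\|^2=\|z\|^2+t^2$. The parallelogram law follows for every pair $(x,te)$, and $e$ was an arbitrary unit vector. ■

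## 5 The extremal plane

For a normed plane $X$, let $d(X)$ be its Banach–Mazur distance to the Euclidean plane. Thus $d(X)$ is the minimum of $\max p/\min p$ over all choices of linear coordinates. For $\alpha\in[0,\pi/2[$, set

$$\Phi(\alpha)=e^{-\sin\alpha}\tan\Big(\frac\pi4+\frac\alpha2\Big).$$

This function is strictly increasing, because $(\ln\Phi)'=\sec\alpha-\cos\alpha$. Moreover, $\Phi(\pi/4)=(1+\sqrt2)e^{-1/\sqrt2}$.

**Lemma 5.1** *Let $X$ be gently curved. Suppose that $p'(\theta_1)=p'(\theta_2)=0$ and $\alpha=\theta_2-\theta_1\in\,]0,\pi/2[$. Then both $p(\theta_2)/p(\theta_1)$ and its reciprocal are at most $\Phi(\alpha)$.*

*If, in addition, $\theta_1+\theta_2=\pi/2$ and $p(\theta_2)=\Phi(\alpha)p(\theta_1)$, then on $[\theta_1,\theta_2]$ the function $p$ is a multiple of $\sin\theta\,\exp(\frac12\cos\alpha\cot\theta)$.*

*Proof.* After a rotation, $\theta_1=\pi/4-\alpha/2$ and $\theta_2=\pi/4+\alpha/2$. By (6) and (7), the set $K(e_0)$ contains the two points

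$$u_i=(\cos\theta_i)\,e_{\theta_i}=(\cos^2\theta_i,\,c),\qquad\text{where }c=\tfrac12\cos\alpha.$$

By Theorem 3.4, it contains the horizontal segment between them. This segment has Euclidean length $\cos^2\theta_1-\cos^2\theta_2=\sin\alpha$. In view of (4), the function $N(\xi)=\|(\xi,c)\|$ satisfies $N'\ge N$ on $[\cos^2\theta_2,\cos^2\theta_1]$. Therefore,

$$p(\theta_1)\cos\theta_1=\|u_1\|\ge e^{\sin\alpha}\|u_2\|=e^{\sin\alpha}p(\theta_2)\cos\theta_2.$$

Since $\cos\theta_1/\cos\theta_2=\tan\theta_2$, this gives $p(\theta_2)\le\Phi(\alpha)p(\theta_1)$. A reflection gives the bound for the reciprocal.

Equality forces $N'=N$ on the whole interval. Since $(c\cot\theta,c)=(c/\sin\theta)e_\theta$, this yields the formula for $p$. ■

**Example 5.2 (the plane $X_0$)** Let $c=1/(2\sqrt2)$, and set

$$p(\theta)=\sin\theta\,\exp(c\cot\theta)\qquad\text{for }\pi/8\le\theta\le3\pi/8. \tag{11}$$

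Extend $p$ by repeated reflection in the endpoints to a $\pi/2$-periodic function. Then $p$ defines a gently curved plane $X_0$, and $d(X_0)=\Phi(\pi/4)$. The unit circle of $X_0$ consists of eight arcs, each a linear image of a piece of the graph of $t\mapsto t\ln t$.

*Proof.* On $[\pi/8,3\pi/8]$, we compute

$$g=\frac{\frac12\sin2\theta-c}{\sin^2\theta},\qquad w=\frac{c^2}{\sin^4\theta},\qquad w'+4gw=-4w^{3/2}.$$

The function $g$ vanishes at both endpoints and is positive between them. Hence the extension of $p$ is of class $C^2$. It satisfies $p+p''>0$, so it defines a norm. The function $w$ is Lipschitz and (9) holds with equality, so $X_0$ is gently curved. Furthermore,

$$\frac{\max p}{\min p}=\frac{p(3\pi/8)}{p(\pi/8)}=\Phi(\pi/4),$$

and hence $d(X_0)\le\Phi(\pi/4)$.

Suppose that a quadratic form $Q$ and a number $d>0$ satisfy $Q\le\|\cdot\|^2\le d^2Q$. The sum $Q(e_\theta)+Q(e_{\theta+\pi/2})$ equals $\operatorname{tr}Q$ for every $\theta$. Evaluating it at a minimizer and at a maximizer of $p$, we obtain $\operatorname{tr}Q\le2\min p^2$ and $2\max p^2\le d^2\operatorname{tr}Q$. Thus $d\ge\Phi(\pi/4)$.

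Finally, on the sector in (11), the norm of $(\xi,\eta)$ is $\eta\exp(c\xi/\eta)$. The unit circle there has the equation $c\xi=-\eta\ln\eta$. ■

**Theorem 5.3** *Let $X$ be a gently curved plane. Then*

$$d(X)\le(1+\sqrt2)\,e^{-1/\sqrt2},$$

*with equality if and only if $X$ is isometric to $X_0$.*

*Proof.* We may assume that $d=d(X)>1$. Choose coordinates in which $\min p=1$ and $\max p=d$.

We claim that there are angles $\theta_1<\theta_2<\theta_3<\theta_4<\theta_1+\pi$ at which $p$ alternately takes the values $1$ and $d$. This alternation property is classical [1, 7], and we recall the argument. If it fails, then the compact sets $\{p=1\}$ and $\{p=d\}$ lie in disjoint closed arcs of $\mathbb R/\pi\mathbb Z$. A suitable product $Q$ of two linear forms is then negative in the directions of the first set and positive in those of the second. For small $\varepsilon>0$, all values of $p(\theta)/\sqrt{1+\varepsilon Q(e_\theta)}$ lie strictly between $1$ and $d$. This contradicts the definition of $d(X)$.

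The four angles are critical points of $p$, and they divide a period into four arcs of total length $\pi$. The shortest arc has length $\alpha\le\pi/4$. By Lemma 5.1, $d\le\Phi(\alpha)\le\Phi(\pi/4)$.

If $d=\Phi(\pi/4)$, then all four arcs have length $\pi/4$, and equality holds in Lemma 5.1 on each of them. After a rotation, $p$ is therefore a multiple of the function in Example 5.2. The converse was shown in that example. ■

## 6 $\lambda$-firmly nonexpansive mappings

Given $\lambda\in\,]0,1[$, we write $\mu=1-\lambda$ and

$$K_\lambda(x)=\big\{u\in X\mid\|u\|\le\|\lambda x+\mu u\|\big\}.$$

We denote the set of $\lambda$-firmly nonexpansive mappings $X\to X$ by $\mathcal N_\lambda$. A mapping $T$ belongs to $\mathcal N_\lambda$ exactly when $Tx-Ty\in K_\lambda(x-y)$ for all $x,y$.

**Lemma 6.1** *The set $\mathcal N_\lambda$ is convex if and only if $K_\lambda(x)$ is convex for every $x\in X$.*

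*Proof.* "⇐": Clear. "⇒": It suffices to show that every $u\in K_\lambda(x)$ equals $Tx$ for some linear $T\in\mathcal N_\lambda$. We may assume that $u\ne0$. Set $y=\lambda x+\mu u$, and choose $j\in X^*$ with $\|j\|=1$ and $\langle y,j\rangle=\|y\|$. Then $\lambda\langle x,j\rangle\ge\|y\|-\mu\|u\|\ge\lambda\|u\|>0$. Define $Tz=\langle z,j\rangle u/\langle x,j\rangle$. Then $Tx=u$, and for every $z$,

$$\|\lambda z+\mu Tz\|\ge|\langle\lambda z+\mu Tz,j\rangle|=\frac{|\langle z,j\rangle|}{\langle x,j\rangle}\|y\|\ge\|Tz\|.\qquad■$$

**Theorem 6.2** *The following are equivalent.*

(i) *The set $\mathcal N_\lambda$ is convex for some $\lambda\in\,]0,1[$.*

(ii) *The norm is 2-uniformly convex and 2-uniformly smooth; that is, there are constants $0<m\le1\le M$ such that*

$$(\forall x,y\in X)\quad2m\|y\|^2\le\|x+y\|^2+\|x-y\|^2-2\|x\|^2\le2M\|y\|^2. \tag{12}$$

*If (ii) holds, then $\mathcal N_\lambda$ is convex whenever $\mu^2\le m/M$, and $X$ is isomorphic to a Hilbert space. If $\mathcal N_\lambda$ is convex, then (12) holds with $m=\mu^4/20$ and $M=1+16\mu^{-4}$.*

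*Proof.* "(ii)⇒(i)": If $\mu^2\le m/M$, then (12) shows that the continuous function $u\mapsto\|u\|^2-\|\lambda x+\mu u\|^2$ is midpoint convex, hence convex. Thus $K_\lambda(x)$ is convex, and Lemma 6.1 applies.

By induction, (12) also implies that the average of $\|\sum\pm x_i\|^2$ over all choices of signs lies between $m\sum\|x_i\|^2$ and $M\sum\|x_i\|^2$. Kwapień's theorem [17] states that a space with this property is isomorphic to a Hilbert space. This consequence of (12) is due to Figiel and Pisier [13].

"(i)⇒(ii)": Convexity of the sets $K_\lambda(x)$ passes to subspaces, and (12) involves only two vectors. We may therefore assume that $X=\mathbb R^2$. By John's theorem, we may choose coordinates in which $1\le p\le\sqrt2$.

*Step 1: for any unit vectors $a,b$, there is $v\neq0$ such that*

$$(\forall t\in\mathbb R)\quad\|b+\mu tv\|\le\|a+tv\|. \tag{13}$$

Take $x=(b-\mu a)/\lambda$. Then $K_\lambda(x)=\{u\mid\|u\|\le\|b+\mu(u-a)\|\}$. This convex set contains $a$, but it does not contain $(1+t)a$ for any $t>0$. It therefore has a supporting line $a+\mathbb Rv$. Points at which the defining inequality is strict are interior points, so none of them lies on this line. This proves (13).

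*Step 2: comparison of curvatures.* Call a unit vector $a=e_\theta/p(\theta)$ *regular* if the norm has a second-order Taylor expansion at $a$. This is the case for almost every $\theta$, and the expansion is

$$\|a+y\|=1+\langle y,j_a\rangle+\tfrac12k(a)\det(a,y)^2+o(\|y\|^2). \tag{14}$$

Here $j_a$ is the gradient of the norm at $a$. For almost every $\theta$, the quotient $k(a)/p(\theta)^3$ is the density of the absolutely continuous part of the nonnegative measure $p+p''$. The mass of this measure over a period is $\int_0^\pi p\in[\pi,\sqrt2\pi]$.

Let $a$ be regular, let $b$ be any unit vector, and let $j\in X^*$ satisfy $\|j\|=\langle b,j\rangle=1$. We claim that for every $y$, as $s\to0$,

$$\|b+sy\|\le1+s\langle y,j\rangle+2\mu^{-4}k(a)\det(b,y)^2s^2+o(s^2). \tag{15}$$

Changing the signs of $b$, $j$ and $y$ if necessary, we assume that $\langle b,j_a\rangle\le0$. Take $v$ as in (13). Since $\|b+\mu tv\|\ge1+\mu t\langle v,j\rangle$, it follows from (13) and (14) that the nonzero functional $j_a-\mu j$ vanishes at $v$. Rescale $v$ so that $\det(\cdot,v)=j_a-\mu j$. Then

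$$|\det(a,v)|\le2\quad\text{and}\quad\det(b,v)=\langle b,j_a\rangle-\mu\le-\mu.$$

Now (13) and (14), with $s=\mu t$, give

$$\|b+sv\|\le1+s\langle v,j\rangle+2\mu^{-2}k(a)s^2+o(s^2).$$

Write $y=\alpha b+\beta v$, so that $|\beta|\le|\det(b,y)|/\mu$. For small $s$, we have $\|b+sy\|=(1+s\alpha)\|b+s\beta(1+s\alpha)^{-1}v\|$. This proves (15).

*Step 3: the upper bound.* By the estimate for the mass of $p+p''$, some regular $a$ satisfies $k(a)\le(\sqrt2)^3\sqrt2=4$. Also, $|\det(b,y)|\le\|y\|$ for every unit vector $b$. Set $M=1+16\mu^{-4}$. Rescaling and squaring (15), we find that the upper symmetric second derivative of

$$t\mapsto\|x+ty\|^2-M\|y\|^2t^2$$

is nonpositive wherever $x+ty\ne0$. The same is evident where $x+ty=0$. A continuous function with this property is concave, by Schwarz's classical criterion. This gives the upper bound in (12).

*Step 4: the lower bound.* By Step 3 and convexity, $t\mapsto\|x+ty\|^2$ has a Lipschitz derivative. Hence $p'$ is Lipschitz, and the measure $p+p''$ is absolutely continuous. Its mass over a period is at least $\pi$, so some regular $b$ satisfies $k(b)\ge1$. Comparing (15) with the expansion (14) at this $b$, we obtain $k(a)\ge\mu^4/4$ for every regular $a$.

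Let $a$ be regular and set $y'=y-\langle y,j_a\rangle a\in\ker j_a$. The Euclidean distance from $a$ to $\ker j_a$ is at least $1/\sqrt2$, and the Euclidean length of $y'$ is at least $\|y'\|/\sqrt2$. Thus $|\det(a,y)|=|\det(a,y')|\ge\|y'\|/2$, and therefore

$$\|y\|^2\le\big(|\langle y,j_a\rangle|+2|\det(a,y)|\big)^2\le5\big(\langle y,j_a\rangle^2+\det(a,y)^2\big).$$

If $x$ and $y$ are linearly independent, then $a=(x+ty)/\|x+ty\|$ is regular for almost every $t$. For almost every $t$, then,

$$\frac12\frac{d^2}{dt^2}\|x+ty\|^2=\langle y,j_a\rangle^2+k(a)\det(a,y)^2\ge\frac{\mu^4}{20}\|y\|^2.$$

Integration gives the lower bound in (12). For linearly dependent $x$ and $y$, the bound is trivial. ■

**Example 6.3** In an $L^q$ space of dimension at least two with $q\ne2$, the set $\mathcal N_\lambda$ is not convex for any $\lambda\in\,]0,1[$, because (12) fails in $\ell_q^2$.

On the other hand, fix $\lambda\in\,]0,1[$. Let $Y$ be the plane with $p(\theta)=1+\varepsilon\cos4\theta$, and let $H$ be any Hilbert space. Then $Y\oplus_2H$ satisfies (12) with constants that tend to $1$ as $\varepsilon\downarrow0$. Hence there are non-Hilbert spaces of every dimension at least two in which $\mathcal N_\lambda$ is convex.

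No non-Hilbert space works for all $\lambda$ at once. The proof reduces to the classical fact that flat bisectors characterize inner product spaces [11, 15].

**Theorem 6.4** *The set $\mathcal N_\lambda$ is convex for arbitrarily small $\lambda>0$ if and only if $X$ is a Hilbert space.*

*Proof.* "⇐": Apply Theorem 6.2 with $m=M=1$.

"⇒": By Theorem 6.2, the function $\|\cdot\|^2$ is strictly convex. Fix $z\ne0$. The sets

$$\big\{y\mid\|y-z\|\le\mu\|y+z\|\big\}=z+\frac\mu\lambda K_\lambda(2z)$$

increase as $\lambda\downarrow0$, and their union is $V=\{y\mid\|y-z\|<\|y+z\|\}$. By Lemma 6.1, $V$ is convex.

Suppose that $\|y-z\|=\|y+z\|$. Strict convexity of $t\mapsto\|\pm y+tz\|^2$ shows that $\pm y+\varepsilon z\in V$ for every $\varepsilon>0$. Taking convex combinations and letting $\varepsilon\downarrow0$, we obtain $\|ty-z\|\le\|ty+z\|$ for $|t|\le1$. Replacing $t$ by $-t$ gives equality. Exchanging the roles of $y$ and $z$ extends the equality to all real $t$.

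Thus $\|y-z\|=\|y+z\|$ implies $\|ty-z\|=\|ty+z\|$ for every $t\in\mathbb R$. By a theorem of James [15], this implication holds only in inner product spaces. ■

**Remark 6.5** In a non-Euclidean gently curved plane, the sets $\mathcal N_\lambda$ are convex for $\lambda$ near $1$, by Theorem 6.2. They are nonconvex for all sufficiently small $\lambda$, by Theorem 6.4. Nevertheless, their intersection, which is the set of firmly nonexpansive self-mappings, is convex by Theorem 4.2.
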